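# Sharp Conditions for Kernels on Hierarchical Parameter Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give necessary and sufficient conditions for arc kernels of arbitrary radius to be positive semi-definite on hierarchical spaces with real and categorical dimensions. For the Matérn kernel in $D$ dimensions we find the asymptotically exact boundary of validity, which lies strictly beyond the reach of Euclidean embeddings.

## 1 Introduction

Our inputs come from a hierarchical space in the sense of Hutter and Osborne (2013). This is a product $\mathcal X=\prod_{i=1}^D\mathcal X_i$ of bounded intervals and finite sets, with a DAG on the dimensions in which only categorical dimensions have children. The values of the ancestors of $i$ decide whether $i$ is *active*. We call the set $A(x)$ of active dimensions the *pattern* of $x$. The list of categorical values of $x$ is its *configuration*, and determines its pattern.

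Each $\mathcal X_i$ is mapped by a function $f_i$ onto a Euclidean set $K_i$:

- An interval is mapped at constant speed onto a circular arc of radius $R_i\in(0,\infty]$ and finite length $0<L_i\le\pi R_i$. The value $R_i=\infty$ means a straight segment.
- A set of $m_i\ge2$ values is mapped onto the vertices of a regular simplex of side $\theta_i$. Its circumradius is $R_i=\theta_i\sqrt{(m_i-1)/(2m_i)}$.

Given a *penalty* $\omega_i>0$, put
$$
d_i(x,x')=\begin{cases}0&\text{if $i$ is active in neither input,}\\ \omega_i&\text{if $i$ is active in exactly one,}\\ |f_i(x_i)-f_i(x_i')|&\text{if $i$ is active in both.}\end{cases}
$$
We also regard $d_i$ as defined on $K_i\cup\{\bot\}$, where $\bot$ means inactive. For a function $\kappa$ with $\kappa(0)=1$, let $k_i=\kappa(d_i)$. We ask when the $k_i$, their sum, their product, and the *joint kernel* $\kappa(d)$, with $d^2=\sum_id_i^2$, are positive semi-definite (PSD).

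Hutter and Osborne prove that $k_i$ is PSD if $\kappa$ is a Euclidean covariance function and $R_i=\omega_i$ (real case) or $\theta_i\le\sqrt2\,\omega_i$ (categorical case). They do so by embedding $K_i\cup\{\bot\}$ in Euclidean space. Swersky et al. (2014) use the same embedding for the joint Matérn kernel. No such embedding exists if $R_i>\omega_i$. Zaefferer and Horn (2018) experiment with straight segments and note that the kernel may be indefinite. Hallé-Hannan et al. (2024) and Saves et al. (2025) construct further distances and kernels. For categorical dimensions, Roustant et al. (2020) give a block-matrix criterion, from which Zhang et al. (2024) derive sufficient conditions for nested parameters.

We replace the embedding hypothesis by sharp conditions.

- Propositions 2–5 give exact tests for individual kernels, sums and products on any given DAG. These contain the theorem of Hutter and Osborne.
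- Theorem 6 lists all continuous $\kappa$ whose joint kernel is PSD on every hierarchy.
- Theorem 9, our main result, treats the joint Matérn kernel with penalty $\omega\sim w\sqrt D$. The largest admissible ratio $R/\omega$ is an explicit function $\tau_*(w)>1$ for $w<w_c\approx1.1249$. At $w_c$ it jumps from about $2.62$ to infinity.
- Theorem 10 shows that, when there are few patterns, the critical penalty for straight segments has order $D^{1/3}\sqrt{\log D}$.

The last two results are asymptotic, and concern the worst space in a class.

Test measures $\eta$ are real, signed and finitely supported, $\delta_y$ is a unit mass, and $k[\eta]=\iint k\,d\eta\,d\eta$. We write $k\preceq k'$ if $k'-k$ is PSD. By Schur's theorem, multiplication by a PSD kernel preserves $\preceq$. Moreover, $\pm a_i\preceq b_i$ for all $i$ implies $\pm\prod a_i\preceq\prod b_i$, because
$$2(b_1b_2\pm a_1a_2)=(b_1+a_1)(b_2\pm a_2)+(b_1-a_1)(b_2\mp a_2).$$

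**Definition 1.** If $\kappa(|y-y'|)$ is PSD on $K$, its *floor* is $\beta(\kappa,K)=\inf\{\kappa[\eta]:\eta(K)=1\}$. Equivalently, it is the largest constant $\beta$ with $\beta\preceq\kappa$ on $K$.

For $\kappa(r)=e^{-r}$, the reciprocal of the floor is the magnitude of Leinster (2013). Write $\beta_i=\beta(\kappa,K_i)$. We define a finite matrix $\tilde k_i$, indexed by configurations. For categorical $i$ it is $k_i$. For real $i$ its entries are $1$, $\kappa(\omega_i)$ or $\beta_i$, according as $i$ is active in neither, one or both configurations.

**Proposition 2.** *Let $\kappa$ be PSD on each $K_i$.*

*(a) If $i$ is active for some inputs and inactive for others, then $k_i$ is PSD iff $\kappa(\omega_i)^2\le\beta_i$.*

*(b) The kernel $\sum k_i$ is PSD iff the matrix $\sum\tilde k_i$ is. If all $\beta_i>0$, then $\prod k_i$ is PSD iff the entrywise product $\prod\tilde k_i$ is.*

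*Proof.* (a) For $\eta$ on $K_i$,
$$k_i[\eta+\alpha\delta_\bot]=\kappa[\eta]+2\kappa(\omega_i)\eta(K_i)\alpha+\alpha^2.\tag{1}$$
The minimum over $\alpha$ is $\kappa[\eta]-\kappa(\omega_i)^2\eta(K_i)^2$.

(b) For necessity, tensor any measure on configurations with measures $\eta_i$ of mass one on the real dimensions, and let $\kappa[\eta_i]\to\beta_i$. For sufficiency, let $i$ be real. The kernel $e_i=k_i-\tilde k_i$ equals $\kappa-\beta_i$ when $i$ is active in both inputs and vanishes otherwise, so it is PSD. Now use $k_i=\tilde k_i+e_i$ for the sum and $k_i=\tilde k_i(1+e_i/\beta_i)$ for the product. ∎

In the setting of Hutter and Osborne, some point of $\mathbb R^2$ or $\mathbb R^{m_i}$ is at distance $\omega_i$ from all of $K_i$. The Cauchy–Schwarz inequality then gives $\kappa(\omega_i)^2\le\beta_i$, which recovers their result.

## 2 Bounded Real Dimensions

We compute the floor of an arc $K$ of radius $R$ and length $L$. Write $G_s(r)=e^{-sr^2}$ and
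$$h(z)=z-\log I_0(z),\qquad I_0(z)=\frac1\pi\int_0^\pi e^{z\cos t}\,dt.$$
On $[0,\infty)$ the function $h$ is strictly concave, increasing and unbounded, with $h(0)=0$ and $h'(0)=1$. Parametrize the whole circle or line by arclength, with $K$ corresponding to $[0,L]$. A *jet* is a functional $\varphi\mapsto\varphi(0)+\sum_{j=1}^na_j\varphi^{(j)}(0)$.

**Proposition 3.** *Let $\kappa$ be a nonconstant Gaussian or rational quadratic. Then $\beta(\kappa,K)=\bar\kappa$, where $\bar\kappa=\frac1\pi\int_0^\pi\kappa(2R\sin\frac t2)\,dt$ for $R<\infty$, and $\bar\kappa=0$ for $R=\infty$. This is also the infimum of $\kappa[\ell]$ over jets $\ell$. In particular,*
$$\beta(G_s,K)=e^{-h(2sR^2)}\qquad(s>0).$$

*Proof.* The spectral measure of $\kappa$ on $\mathbb R^2$ has an exponential moment, so the feature map $\Phi(t)$ along the curve is real-analytic. Let $\beta'$ be the infimum over jets. Difference quotients give $\beta\le\beta'$.

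Let $u$ be the component of $\Phi(0)$ orthogonal to all $\Phi^{(j)}(0)$, $j\ge1$. Then $\|u\|^2=\beta'$, and analyticity gives $\langle u,\Phi(t)\rangle=\beta'$ for all $t$. Average over the circle, or over $[0,T]$ with $T\to\infty$. Cauchy–Schwarz gives $\beta'\le\bar\kappa$.

Finally $\bar\kappa\le\beta$. This is trivial on the line. On the circle, $\bar\kappa$ is the constant term of a Fourier series with nonnegative coefficients. ∎

For $R=\infty$ this reflects the absence of constants from the Gaussian reproducing kernel space (Steinwart et al., 2006). Thus a straight Gaussian factor is indefinite for every penalty.

The Matérn function behaves differently. With distances measured in length scales, it is
$$\kappa_\nu=\int_0^\infty G_s\,\mu_\nu(ds),\qquad \mu_\nu(ds)=\frac{s^{-\nu-1}e^{-1/(4s)}}{4^\nu\Gamma(\nu)}\,ds.$$
For half-integer $\nu$ its floor is the classical variance of the best linear estimate of an autoregressive mean (Grenander, 1950). We include the computation.

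**Proposition 4.** *If $R=\infty$ and $\nu=n-\frac12$ for an integer $n\ge1$, then $1/\beta(\kappa_\nu,K)=\binom{2n-2}{n-1}4^{1-n}(n+L/2)$.*

*Proof.* The spectral density is $(1+\xi^2)^{-n}/c_n$, with $c_n=\pi\binom{2n-2}{n-1}4^{1-n}$. Consider
$$\ell(\varphi)=\int_0^L\varphi+\sum_{j=1}^n\binom nj\bigl(\varphi^{(j-1)}(L)+(-1)^{j-1}\varphi^{(j-1)}(0)\bigr).$$
In the kernel norm, $\ell$ is a limit of test measures on $[0,L]$ of mass $L+2n$. Its Fourier transform is $\bigl(e^{iL\xi}(1+i\xi)^n-(1-i\xi)^n\bigr)/(i\xi)$. For $0<t<L$, closing one contour upwards and the other downwards gives
$$\ell\bigl(\kappa_\nu(|\cdot-t|)\bigr)=\frac1{c_n}\,\mathrm{p.v.}\!\int\Bigl(\frac{e^{i(L-t)\xi}}{(1-i\xi)^n}-\frac{e^{-it\xi}}{(1+i\xi)^n}\Bigr)\frac{d\xi}{i\xi}=\frac{2\pi}{c_n}.$$
By continuity this holds on $[0,L]$. By Cauchy–Schwarz, $\ell/(L+2n)$ attains the floor, which is therefore $2\pi/(c_n(L+2n))$. ∎

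For example, a straight Matérn-5/2 factor is PSD exactly when $(1+\omega+\omega^2/3)^2e^{-2\omega}\le16/(18+3L)$.

## 3 Categorical Dimensions

Here the test is an instance of the criterion of Roustant et al. (2020). We record it for later use.

**Proposition 5.** *On a simplex with $m$ vertices and side $\theta$, the function $\kappa$ is PSD iff $-1/(m-1)\le\kappa(\theta)\le1$. Its floor is then $(1+(m-1)\kappa(\theta))/m$.*

*Proof.* The Gram matrix has eigenvalue $1+(m-1)\kappa(\theta)$ on constant vectors and $1-\kappa(\theta)$ on their orthogonal complement. So the uniform measure attains the floor. ∎

## 4 Arbitrarily Many Dimensions

We now turn to the joint kernel. Fix a finite list of dimension types $(K_i,\omega_i)$, at least one real and at least one categorical. Let
$$\Sigma=\{s\ge0:\ e^{-2s\omega_i^2}\le\beta(G_s,K_i)\text{ for every type }i\}.$$
Propositions 3 and 5 make this set explicit. For finite $R_i$, the function $-\log\beta(G_s,K_i)$ is concave in $s$, vanishes at $0$, and has slope $2R_i^2$ there. Hence $\Sigma=\{0\}\cup[s_*,\infty)$ for some $s_*\in[0,\infty]$, and $s_*=0$ iff $R_i\le\omega_i$ for all $i$.

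**Theorem 6.** *Let $\kappa$ be continuous. Then $\kappa(d)$ is PSD on every hierarchical space built from these types iff $\kappa=\int G_s\,\mu(ds)$ for a probability measure $\mu$ on $\Sigma$.*

*Proof.* For $s\in\Sigma$, each factor of $G_s(d)=\prod G_s(d_i)$ is PSD by (1). This proves sufficiency.

For necessity, put $\varphi(t)=\kappa(\sqrt t)$. For every small $\varepsilon>0$, an arc contains points $y,y'$ at squared distance $\varepsilon$. Using unconditional real dimensions, we see that $\varphi(\|x-x'\|_1)$ is PSD on every cube $\{0,\varepsilon\}^N$. By unary coding it is PSD on $\varepsilon\mathbb Z^n$, and by continuity on $\mathbb R^n$, for every $n$. Bretagnolle et al. (1966) proved that a continuous $\varphi$ with this property is the Laplace transform of a finite positive measure $\mu$ on $[0,\infty)$.

Take any space and any test measure $\eta$, and put $q(s)=G_s(d)[\eta]$. Append $N$ unconditional real dimensions. Place $(\delta_y-\delta_{y'})/2$ on $j$ of them and $(\delta_y+\delta_{y'})/2$ on the rest. With $p(s)=(1-e^{-s\varepsilon})/2$, this gives
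$$\int q\,p^j(1-p)^{N-j}\,d\mu\ge0.$$
By Bernstein approximation, $\int q\,F(p)\,d\mu\ge0$ for every continuous $F\ge0$ on $[0,1]$. Since $q$ is continuous and $p$ is strictly increasing, $q\ge0$ on the support of $\mu$. So for $s$ in that support, $G_s(d)$ is PSD on every space.

Apply this to a categorical root of side $\theta$ with $n$ children of type $i$, all active for just one common root value. As in (1), we get $e^{-2s\theta^2-2ns\omega_i^2}\le\beta(G_s,K_i)^n$. Taking $n$th roots and letting $n\to\infty$ gives $s\in\Sigma$. ∎

## 5 A Given Number of Dimensions

The measure $\mu_\nu$ has full support, so Theorem 6 forces $R_i\le\omega_i$ for the Matérn kernel when $D$ is unrestricted. We now find how much more is possible for a given large $D$.

Fix $\nu>0$, $L>0$, $\theta\in[0,L]$ and $M\ge2$. Write $k=\kappa_\nu(d)$ and $\mu=\mu_\nu$. Let $\mathcal H(D,\omega,R)$ be the class of spaces with $D$ dimensions and at most $M^D$ configurations, in which all penalties are $\omega$, all arcs have length $L$ and radius $R$, and all simplices have side $\theta$. Constants $C$ never depend on $D$ or on the space.

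Translate each $K_i$ to contain $0$. For $S\subseteq A\subseteq\{1,\dots,D\}$, define kernels on $K_A=\prod_{i\in A}K_i$ by
$$G_s^S(y,y')=e^{-s|y_S-y'_S|^2},\qquad k^A=\int G_s^A\,\mu(ds).$$
Splitting $e^{-1/(4s)}$ into two equal factors shows that
$$\mu([0,x])\le2^\nu e^{-1/(8x)}.\tag{2}$$

The following inequalities take the place of an embedding. They are proved in Appendix A.

**Proposition 7.** *Let $j=|A\setminus S|$. For $0<a\le1$ and $s,c\in[0,a]$,*
$$e^{c|y|^2+c|y'|^2}G_s^S\preceq e^{C(D\sqrt a+1/a)}\,e^{js(1/a+L^2)}\int_a^\infty G_t^A\,\mu(dt).\tag{3}$$
*Moreover,*
$$\int_0^\infty\bigl(D^2e^{s(1+L^2)}\bigr)^{-j}G_s^S\,\mu(ds)\preceq Ck^A.\tag{4}$$
*Here $C$ depends only on $\nu,L,M$.*

**Proposition 8.** *Let $D$ be large, $0<s_1\le a\le1$ and $s_1\omega^2\ge8\log D$. Then $k$ is PSD if, for every pattern $A$,*
$$e^{C(D\sqrt a+1/a)}\sum_{\text{patterns }B}\int_0^{s_1}e^{-s(\omega^2-1/a-L^2)|A\triangle B|}\,\mu(ds)\le\tfrac12,\tag{5}$$
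*with $C$ as in (3).*

*Proof.* Inputs with patterns $A$ and $B$ have $d^2=|y_{A\cap B}-y'_{A\cap B}|^2+\omega^2|A\triangle B|$. Split a test measure by pattern into measures $\eta_A$ on $K_A$. Applying $2|\langle u,u'\rangle|\le\|u\|^2+\|u'\|^2$ to the cross terms gives
$$k[\eta]\ge\sum_A(k^A-E^A)[\eta_A],\qquad E^A=\sum_{B\ne A}\int e^{-s\omega^2|A\triangle B|}G_s^{A\cap B}\,\mu(ds).$$
By (3) and (5), the part of $E^A$ with $s\le s_1$ is $\preceq k^A/2$. For $s>s_1$ and large $D$, we have $e^{-s\omega^2}\le D^{-2}(D^2e^{s(1+L^2)})^{-1}$. By (4), the remaining part is $\preceq C\bigl((1+D^{-2})^D-1\bigr)k^A\preceq k^A/2$. ∎

To describe the boundary, put
$$w_c^2=\max_{v>0}4v\log(1+e^{-v}),\qquad \psi(v)=\log(1+e^{-v})-\frac{w^2}{4v}.$$
Let $0<w<w_c$. Then $\psi$ is positive somewhere, and tends to $-\infty$ at $0$ and to $0$ at $\infty$. Its derivative has the sign of $w-2v/\sqrt{1+e^v}$, and $2v/\sqrt{1+e^v}$ is strictly log-concave and vanishes at both ends. So $\psi$ has a unique global maximizer $v_w$, the smaller root of
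$$2v=w\sqrt{1+e^v},$$
and $\psi$ increases on $(0,v_w]$. Define
$$\tau_*(w)=\sqrt{\frac{h^{-1}(2v_w)}{2v_w}}>1.$$
As $w\downarrow0$, $\tau_*$ tends to the Hutter–Osborne value $1$. Numerically, $w_c\approx1.1249$ and $\tau_*(w_c-)\approx2.62$.

**Theorem 9.** *Let $D\to\infty$, with $\omega/\sqrt D\to w\in(0,\infty)$ and $R/\omega\to\tau\in[0,\infty]$. The following hold for all large $D$.*

1. *If $w>w_c$, then $k$ is PSD on every space in $\mathcal H(D,\omega,R)$.*
2. *If $w<w_c$ and $\tau<\tau_*(w)$, then $k$ is PSD on every space in $\mathcal H(D,\omega,R)$.*
3. *If $w<w_c$ and $\tau>\tau_*(w)$, then $k$ is indefinite on some space in $\mathcal H(D,\omega,R)$.*

*Proof.* **Case 1.** For some $\varepsilon>0$ and all large $D$, the definition of $w_c$ gives $(1+e^{-s\omega^2})^D\le e^{(1-2\varepsilon)/(4s)}$ for all $s>0$. Take $a=D^{-1/2}$ and $s_1=D^{-4/5}$, and extend the sum in (5) to all subsets $B$. The left side of (5) is at most
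$$e^{CD^{3/4}}\int_0^{s_1}(1+e^{-s\omega^2})^D\mu(ds)\le\varepsilon^{-\nu}e^{CD^{3/4}-\varepsilon D^{4/5}/4}\to0.$$
So Proposition 8 applies.

**Notation for Cases 2 and 3.** Use the variable $v=s\omega^2$, and let $\bar\mu$ be its law under $\mu$. On $K_i\cup\{\bot\}$, let $g_v=e^{-vd_i^2/\omega^2}$. Let $b_v$ be $g_v$ with the entries between $K_i$ and $\bot$ set to zero, and let $\beta_v$ be the floor of $g_v$ on $K_i$. We suppress $i$, and products run over dimensions. Put $Z(E)=\int_E(1+e^{-v})^D\bar\mu(dv)$. For every nondegenerate interval $E\subseteq(0,\infty)$,
$$D^{-1}\log Z(E)\to\sup\nolimits_E\psi.\tag{6}$$
Indeed, $Z(E)$ is a constant times $\omega^{2\nu}\int_Ev^{-\nu-1}e^{D\psi_D}dv$, where $\psi_D$ is $\psi$ with $w^2$ replaced by $\omega^2/D$. For the upper bound, replace $D-1$ of the factors $e^{\psi_D}$ by their supremum. For the lower bound, restrict to a short interval.

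**Case 2.** We show that the indefinite Gaussians in the mixture are dominated by the PSD ones.

*Step 1: comparing Gaussians in one dimension.* Since $h(2v_w\tau^2)<2v_w$, we can fix $v_1\in(0,v_w)$ and $\varrho\in(0,1)$ with $h(2v_1\tau^2)<2\varrho v_1$. By Proposition 3 and concavity of $h$, for large $D$,
$$\beta_v\ge e^{-2\varrho v}\quad(v\ge v_1),\qquad\beta_v\ge e^{-Cv}\quad(v\ge0).$$
Both bounds also hold for simplices, where $\beta_v\ge e^{-v\theta^2/\omega^2}$. Equation (1) gives $\pm(g_v-b_v)\preceq e^{-v}\beta_v^{-1/2}b_v$. With $\sigma=1-e^{-(1-\varrho)v_1}$, it follows that
$$g_v\succeq\sigma b_v\qquad(v\ge v_1).\tag{7}$$
Hence $k_+=\int_{v_1}^\infty\prod g_v\,\bar\mu(dv)$ is PSD.

Now let $v\le v_1$ and $u\in J=[v_1,v_w]$. We have $b_u=b_vb_{u-v}\succeq\beta_{u-v}b_v$. Together with the preceding bounds, this gives $\pm g_v\preceq C_1g_u$ for a constant $C_1\ge2$.

*Step 2: isolating two points.* Let $\Phi$ be the canonical feature map of $g_u$. By Step 1, $g_v=\langle\Phi,T\Phi\rangle$ for a self-adjoint $T$ with $\|T\|\le C_1$. Let $P$ project orthogonally onto the span of $\Phi(0)$ and $\Phi(\bot)$. Put $p=\langle\Phi,P\Phi\rangle$ and $q=g_u-p$, both PSD.

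On $\{0,\bot\}$ the matrix $g_v$ has eigenvalues $1\pm e^{-v}$, with eigenvectors independent of $v$. Therefore $0\preceq PTP\preceq\vartheta P$, where $\vartheta=(1+e^{-v})/(1+e^{-u})\ge1$. Set
$$\varepsilon=\tfrac13\bigl(\psi(v_w)-\psi(v_1)\bigr),\qquad C_2=C_1+C_1^2/\varepsilon.$$
Bounding the off-diagonal blocks of $T$ by $2C_1xy\le\varepsilon x^2+C_1^2y^2/\varepsilon$ gives
$$\pm g_v\preceq\vartheta e^\varepsilon(p+C_2q).\tag{8}$$

*Step 3: the part $q$ tolerates any fixed weight.* We claim that for every fixed $\Lambda\ge1$ and all large $D$, uniformly in $u\in J$,
$$\prod(p+\Lambda q)\preceq(3/\sigma)^Dk_+.\tag{9}$$
Write $s=u/\omega^2$ and $c=(\Lambda-1)s$. Projecting onto $\Phi(0)$ alone shows that $q\preceq G_s-e^{-s|y|^2-s|y'|^2}$ on $K_i$. Comparing power series in $y\cdot y'$, we obtain on $K_i$
$$p+\Lambda q\preceq e^{-s|y|^2-s|y'|^2}\bigl(1+\Lambda(e^{2sy\cdot y'}-1)\bigr)\preceq e^{c|y|^2+c|y'|^2}G_{\Lambda s}.$$
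At $(\bot,\bot)$ the kernel $p+\Lambda q$ equals $1$. A PSD kernel with two blocks is dominated by twice its block diagonal. Multiply over dimensions and apply (3) with $S=A$ and $a=D^{-1/2}$, which exceeds $\Lambda s$ for large $D$. This gives
$$\prod(p+\Lambda q)\preceq2^De^{CD^{3/4}}\int_a^\infty\prod b_{t\omega^2}\,\mu(dt).$$
Since $a\omega^2\ge v_1$, inequality (7) now proves (9).

*Step 4: integration.* Let $\gamma=\varepsilon/\log C_2$, and fix $\Lambda\ge C_2$ with $(C_2/\Lambda)^\gamma\le\sigma/3$. Considering $j\le\gamma D$ and $j>\gamma D$ separately gives
$$C_2^j\le e^{\varepsilon D}+(\sigma/3)^D\Lambda^j.$$
Expand $\prod(p+C_2q)$ and apply this to each term with $j$ factors $q$. By (8) and (9),
$$-\prod g_v\preceq\vartheta^De^{\varepsilon D}\Bigl(e^{\varepsilon D}\prod g_u+k_+\Bigr).$$
Multiply by $(1+e^{-u})^D$, and integrate against $\bar\mu$ over $u\in J$ and $v\le v_1$. We obtain
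$$k_+-k\preceq2e^{2\varepsilon D}\,\frac{Z((0,v_1])}{Z(J)}\,k_+.$$
By (6), the scalar on the right is $e^{-\varepsilon D+o(D)}$. So $k$ is PSD for large $D$.

**Case 3.** Take $D-1$ real dimensions below one root, whose $2^{D-1}$ values activate their different subsets. Then
$$G_s(d)=e^{-s\theta^2}\prod g_v+(1-e^{-s\theta^2})\prod b_v,$$
with products over the real dimensions.

Since $\tau>\tau_*(w)$, Proposition 3 provides a jet $\ell$ on the curve of radius $\tau$ with $G_{v_w}[\ell]<e^{-2v_w}$. Let $n\ge1$ be its order. Rescale the first real dimension by $1/\omega$, and replace the derivatives in $\ell$ by forward difference quotients of step $L/(n\omega)$. This gives a measure $\eta_1$ on the arc, with mass one and total variation at most $D^C$.

The rescaled kernel is jointly smooth in its two arclength arguments, in $v$, and in the curvature $\omega/R$, including at curvature zero. So $g_v[\eta_1]\to G_v[\ell]$ locally uniformly in $v$. Put $\eta_0=\eta_1-e^{-v_w}\delta_\bot$. By (1),
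$$g_v[\eta_0]=g_v[\eta_1]-2e^{-v-v_w}+e^{-2v_w}\le-c<0$$
for large $D$, on a fixed compact interval $J$ with $v_w$ in its interior.

Let $\eta$ be $\eta_0$ tensored with $(\delta_0+\delta_\bot)/\sqrt2$ in each of the other $D-2$ real dimensions. Each of these factors contributes $1+e^{-v}$ to $\prod g_v$ and $1$ to $\prod b_v$. Hence, for large $D$,
$$k[\eta]\le-\tfrac c8Z(J)+D^C\bigl(Z(J^c)+1\bigr).$$
This is eventually negative by (6), since $\psi(v_w)$ exceeds both $0$ and $\sup_{J^c}\psi$. ∎

## 6 Few Patterns

The last example has exponentially many patterns. Many spaces, such as those of networks of variable depth, have only a few. For them a smaller penalty suffices.

**Theorem 10.** *There are constants $c,C>0$ such that the following hold for all large $D$.*

*(a) If $\omega\ge CD^{1/3}\sqrt{\log D}$, then for every $R$, the kernel $k$ is PSD on each space in $\mathcal H(D,\omega,R)$ with at most $\exp(D^{2/3})$ patterns.*

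*(b) If $\omega\le cD^{1/3}\sqrt{\log D}$, then $k$ is indefinite on a space in $\mathcal H(D,\omega,\infty)$ with two patterns.*

*Proof.* For (a), take $a=D^{-2/3}$ and $s_1=\varepsilon a$, and suppose $s_1\omega^2\ge8\log D$. By (2), the left side of (5) is at most $\exp\bigl((C'-1/(8\varepsilon))D^{2/3}\bigr)$, with $C'$ independent of $\varepsilon$. Fix $\varepsilon$ small and apply Proposition 8. Part (b) is proved in Appendix B. ∎

## A Proof of the comparison inequalities

Meckes (2019) bounded the magnitude of a convex body in terms of intrinsic volumes, and thereby in terms of Gaussian width. We need a related bound that uses only Gaussians of short range. We obtain it from the classical Poisson–Jensen argument of Szegő and Krein, applied in a random direction.

*Proof of Proposition 7.* Let $\Pi_a(dt)=\nu a^\nu t^{-\nu-1}dt$, a probability measure on $[a,\infty)$. We first show that, for $0\le c\le a\le1$,
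$$e^{c|y|^2+c|y'|^2}\preceq Ce^{CD\sqrt a}\int G_t^A\,\Pi_a(dt).\tag{10}$$

Fix $\eta$ on $K_A$. For a standard Gaussian vector $\xi$, put
$$F(z)=\int e^{iz\,\xi\cdot y}\eta(dy),\qquad W=\max_{y\in K_A}|\xi\cdot y|,\qquad\alpha=\sqrt{2a}.$$
On the strip $|\operatorname{Re}\zeta|\le\pi/2$ we have $|\operatorname{Im}\sin\zeta|\le\operatorname{Re}\cos\zeta$. So the entire function $F(\alpha\sin\zeta)e^{-\alpha W\cos\zeta}$ is bounded there. Since $\eta$ is real, its modulus at $\pm\pi/2+iu$ is $|F(\alpha\cosh u)|$.

Choose $b\in[0,1]$ with $a\sinh^2b=c$, so that $\cosh b\le\sqrt2$. The Poisson inequality at $\zeta=ib$ gives
$$\log|F(i\alpha\sinh b)|^2\le4\sqrt a\,W+\int_{\mathbb R}\log|F(\alpha\cosh u)|^2\,p_b(u)\,du,\qquad p_b(u)=\frac1{\pi\cosh(u-b)}.$$
The probability density $\varpi(u)=\nu|\sinh u|(\cosh u)^{-2\nu-1}$ satisfies $\int p_b\log(p_b/\varpi)\le C$, uniformly for $b\in[0,1]$. By Jensen's inequality,
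$$e^{-4\sqrt aW}|F(i\alpha\sinh b)|^2\le C\int|F(\alpha\cosh u)|^2\varpi(u)\,du.$$
Now $\mathbb EF(i\alpha\sinh b)=\int e^{c|y|^2}d\eta$ and $\mathbb E|F(\alpha\cosh u)|^2=G^A_{a\cosh^2u}[\eta]$. Also, $a\cosh^2u$ has law $\Pi_a$ under $\varpi$. Cauchy–Schwarz therefore gives
$$\Bigl(\int e^{c|y|^2}d\eta\Bigr)^2\le C\,\mathbb Ee^{4\sqrt aW}\int G_t^A[\eta]\,\Pi_a(dt).$$

An arc contributes at most $\sqrt2L$ to $\mathbb EW$, and a simplex at most $L\sqrt{2\log(2m_i)}$. Since $\prod m_i\le M^D$, we have $\mathbb EW\le CD$. Also $W$ is $L\sqrt D$-Lipschitz in $\xi$. Gaussian concentration gives $\mathbb Ee^{4\sqrt aW}\le\exp(4\sqrt a\,\mathbb EW+8aL^2D)$, and (10) follows.

On each $K_i$ we have $G_t\preceq(1+s/t)e^{sL^2}G_{s+t}$. For an arc, compare spectral densities on $\mathbb R^2$. For a simplex, $e^{s\theta^2}G_{s+t}-G_t$ is a nonnegative multiple of the identity. Multiply (10) by $G_s^S$ and use this in the $j$ dimensions of $A\setminus S$. For every $s\ge0$,
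$$e^{c|y|^2+c|y'|^2}G_s^S\preceq Ce^{CD\sqrt a}\bigl((1+s/a)e^{sL^2}\bigr)^j\int G^A_{s+t}\,\Pi_a(dt).\tag{11}$$

Write $\mu'$ for the density of $\mu$. If $s\le a$, the law of $u=s+t$ lives on $[a,\infty)$ and has density at most $Cu^{-\nu-1}\le Ce^{1/(4a)}\mu'(u)$. This proves (3).

For (4), take $a=D^{-2}$ and $c=0$ in (11), and use $1+sD^2\le D^2e^s$. It remains to show that $\mu*\Pi_a\le C\mu$. In the convolution density at $u$, the range $s\ge u/2$ contributes at most $2^{\nu+1}\mu'(u)$. The range $s<u/2$ contributes at most $\nu(u/2)^{-\nu-1}\mu([0,u/2])$, which is at most $C\mu'(u)$ by (2). ∎

## B Proof of the lower bound for two patterns

*Proof of Theorem 10(b).* Take a binary root, one real child active for one root value, and $D-2$ unconditional real dimensions. Identify each segment with $[-L/2,L/2]$. We use $2N$ of the unconditional dimensions, where $N=\lfloor D/2\rfloor-1$, and hold any remaining one fixed.

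For a measure $\eta\neq0$ on these $2N$ dimensions, put $q(s)=G_s[\eta]$ and $\tilde\mu=q\mu/\int q\,d\mu$. Let $\eta_0$ have mass one on the child. Test $k$ against $\eta\otimes(\eta_0-\alpha\delta_\bot)$ and minimize over $\alpha$. We find that $k$ is indefinite if
$$\int G_s[\eta_0]\,d\tilde\mu<\Bigl(\int e^{-s(\omega^2+\theta^2)}d\tilde\mu\Bigr)^2.\tag{12}$$
We specify both measures by their Fourier transforms, using $G_s[\eta]=\mathbb E|\hat\eta(\xi)|^2$ for independent $\xi_i\sim\mathcal N(0,2s)$.

*Step 1: the measure $\eta$.* The variables $\phi_i=\sin^2(L\xi_i/4)$ have mean $x=x(s)=(1-e^{-sL^2/4})/2$ and variance $V=(1-e^{-sL^2/2})^2/8\le2x^2$. Put $n=\lfloor N/13\rfloor$ and $\Delta=BN^{-2/3}$, with $B$ a large constant. Let $p(z)=T_n(1+2\Delta-2z)$, where $T_n$ is the Chebyshev polynomial. Let $P$ be the symmetric multi-affine polynomial in $N$ variables with $P(z,\dots,z)=p(z)$. Then
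$$\hat\eta(\xi)=P(\phi_1,\dots,\phi_N)\prod_{i=N+1}^{2N}\cos(L\xi_i/4)$$
defines a test measure on the cube. Expanding $P$ about $(x,\dots,x)$ into orthogonal terms gives
$$q(s)=(1-x)^N\sum_{j=0}^n\frac{V^jp^{(j)}(x)^2}{j!\,N(N-1)\cdots(N-j+1)}.\tag{13}$$

Suppose $x\ge2\Delta$, and put $y=x-\Delta$, so that $y(1-y)\ge x/4$. For complex $z$ we have $|T_n(1-2z)|\le e^{ng}$, where $g\ge0$ and $\cosh g=|z|+|1-z|$. At $z=y+\zeta$,
$$\cosh g\le\frac{|z|^2+y^2}{2y}+\frac{|1-z|^2+(1-y)^2}{2(1-y)}=1+\frac{|\zeta|^2}{2y(1-y)}.$$
Hence $g\le2|\zeta|/\sqrt x$, and Cauchy's estimate gives $|p^{(j)}(x)|\le(2en/\sqrt x)^j$. The falling factorial in (13) is at least $(N/e)^j$, so
$$q(s)\le\exp(-Nx+8e^3n^2x/N)\le1.$$

If instead $x\le\Delta/2$, the term $j=0$ gives $q(s)\ge\frac14e^{2n\sqrt\Delta-N\Delta}$. These $s$ have $\mu$-mass at least $e^{-C/\Delta}$. We can therefore fix $B$ so that $\int q\,d\mu\ge\exp(D^{2/3})$ for large $D$.

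Define $s_2\asymp D^{-2/3}$ by $x(s_2)=2\Delta$, and let $s_0=D^{-3/4}$. We have shown that $\tilde\mu((s_2,\infty))\le\exp(-D^{2/3})$. By (3) with $a=D^{-2/3}$ and $j=c=0$, we also have $q(s)\le e^{CD^{2/3}}\int q\,d\mu$ for $s\le s_0$. Together with (2), this gives
$$\tilde\mu([s_0,s_2])\ge1-2\exp(-D^{2/3}).\tag{14}$$

*Step 2: the measure $\eta_0$.* Let $r=\lceil\sqrt D\rceil$ and $U(y)=(-1)^rT_{2r+1}(y)/((2r+1)y)$. This is an even polynomial of degree $2r$ with $U(0)=1$. It satisfies $|U(y)|\le\min(1,1/(r|y|))$ for $|y|\le1$, and $|U(y)|\le(2y)^{2r}$ for $|y|\ge1$. With $\varepsilon=L/(4r)$ and $\Omega=8\sqrt{rs_2}$, put
$$\hat\eta_0(\xi)=U\Bigl(\frac{\sin\varepsilon\xi}{\varepsilon\Omega}\Bigr).$$
This defines a test measure of mass one on $[-L/2,L/2]$.

For large $D$ we have $1/D\le\varepsilon\Omega\le1$. Thus $\hat\eta_0^2\le\min(1,4\Omega^2/(r\xi)^2)$ for $|\xi|\le\Omega$, and $\hat\eta_0^2\le(2\xi/\Omega)^{4r}$ otherwise. The density of $\xi$ is at most $(4\pi s)^{-1/2}$, and $\mathbb E\xi^{4r}\le(8rs)^{2r}$. So for $s\in[s_0,s_2]$,
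$$G_s[\eta_0]\le C\sqrt{s_2/(rs_0)}+4^{-r}\le CD^{-5/24}.$$
For all $s$ we have $G_s[\eta_0]\le(2D)^{4r}$.

By (14), the left side of (12) is therefore at most $D^{-1/5}$ for large $D$, while the right side is at least $\frac14e^{-2s_2(\omega^2+\theta^2)}$. So (12) holds for large $D$ whenever $s_2\omega^2\le\frac1{11}\log D$. ∎
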